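\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{On the maximum number of minimal authorized sets in arbitrary secret sharing schemes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal codewords of a linear code give the minimal authorized sets of a secret sharing scheme. We ask how many such sets a perfect scheme, linear or not, can have if it shares one bit among $n$ parties and each share takes at most $q$ values. For every fixed integer $q\ge 2$ and every fixed $\eps>0$, we show that the maximum number of minimal authorized sets of size $w$ is $\Theta\big(\binom nw(1-1/q)^w\big)$ for $1\le w\le(1-\eps)(1-1/q)n$, and exactly $q^{n-w}$ for $w\ge(1-1/q)n$. The maximum total number is $(2-1/q)^n$ up to a factor $\mathcal{O}(\sqrt n)$. The same results hold for the complements of the maximal unauthorized sets.
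\end{abstract}

\section{Introduction}

A nonzero codeword of a linear code is minimal if no other nonzero codeword has a strictly smaller support. Massey \cite{Massey} observed that the minimal codewords through a fixed coordinate describe the minimal authorized sets of a secret sharing scheme, i.e., the coalitions that can recover the secret and need all of their members to do so. This application is one of the reasons for studying the maximum number of minimal codewords \cite{Maxmin,AB,CK}.

Dela Cruz and Kurz \cite{CK} attacked that problem for binary linear codes by counting configurations of rows in a generator matrix. A general secret sharing scheme has no generator matrix, and usually no associated matroid. It is just a family of probability distributions, one for each secret. We consider the question in this generality: how many minimal authorized sets can any scheme have if its shares come from an alphabet of size $q$? In particular, is anything gained by giving up linearity?

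We obtain the following answers for perfect schemes with a one-bit secret. Here $q\ge2$ is any fixed integer, not necessarily a prime power. Our main result, Theorem~\ref{thm_main}, says that the maximum number of minimal authorized sets of size $w$ is
$$
  \Theta\left(\binom nw\Big(1-\frac1q\Big)^{w}\right)\qquad\text{for } 1\le w\le(1-\eps)\Big(1-\frac1q\Big)n,
$$
with constants depending only on $q$ and $\eps>0$. For $w\ge(1-1/q)n$ the maximum is exactly $q^{n-w}$ (Theorem~\ref{thm_exact}). For the sizes in between, and for the total over all sizes, we determine the maximum up to a factor $\mathcal{O}(\sqrt n)$ (Theorem~\ref{thm_total}). The total is at most $(2-1/q)^n$. All of these results also hold for the complements of the maximal unauthorized sets, and the upper bounds apply to secrets of any length.

If $q$ is a prime power, then the matching constructions come from linear codes. So in the range of the main result, no scheme beats Massey's scheme for a suitable linear code by more than a constant factor. For every other $q$, schemes that mix several fields have exponentially more minimal authorized sets than all linear schemes.

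The key idea is that the MacWilliams transform of the distance distribution of a scheme takes its largest possible value on every minimal authorized set. We show that, inside a suitable random set of parties, this transform cannot concentrate on sets of a single size.

\section{Preliminaries}

Let $q\ge2$ be an integer, $\gamma=1-1/q$, and $[n]=\{1,\dots,n\}$. The complement of $A\subseteq[n]$ is denoted by $\overline A$, and $\supp(u)$ is the set of nonzero coordinates of a word $u$.

A \emph{scheme} is a pair of probability distributions $P_0,P_1$ on $\Z_q^n$. To share $s\in\{0,1\}$, the dealer draws a word from $P_s$ and gives its $i$th coordinate to party $i$. Any other alphabet with $q$ elements may be identified with $\Z_q$. A set $A\subseteq[n]$ is \emph{authorized} if the marginals of $P_0$ and $P_1$ on $A$ have disjoint supports, and \emph{unauthorized} if these marginals are equal. The scheme is \emph{perfect} if every set is of one of these two kinds. A perfect scheme for a larger set of secrets can be restricted to two secrets without changing its authorized sets.

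For $1\le w\le n$, let $m_q(n,w)$ be the maximum number of inclusion-minimal authorized sets of size $w$ in a perfect scheme. Let $m^*_q(n,w)$ be the maximum number of inclusion-maximal unauthorized sets of size $n-w$. We write $m_q(n)$ and $m^*_q(n)$ for the corresponding maxima without a restriction on the size.

Sperner's theorem gives $m_q(n)\le\binom n{\lfloor n/2\rfloor}$. For a linear $[n,k]_q$ code, the analogous bound on the number of minimal codewords, counted up to scalars, is the matroid bound $\binom n{k-1}$ of \cite{DSL}. Further bounds for binary codes are in \cite{Agrell,Maxmin,CK}, and a lower bound from random codes is in \cite{AB}.

For binary linear schemes, the minimal authorized sets form a cancellative family: $A\cup B=A\cup B'$ implies $B=B'$. Frankl and F\"uredi \cite{FF} proved that such a family has at most $n(3/2)^n$ members, and Tolhuizen \cite{Tolhuizen} attained the base $3/2$ with cosets of binary codes. Our averaging over subsets and our random construction follow these two papers.

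For general schemes, the closest earlier results concern thresholds. If the authorized sets are those of size at least $w$, where $1<w<n$, then
\begin{equation}\label{eq_threshold}
  q\ge n-w+2\qquad\text{and}\qquad q\ge w+1.
\end{equation}
The first inequality is due to Kilian and Nisan, see \cite{BGK}, and the second to Bogdanov, Guo and Komargodski \cite{BGK}. The use of Fourier analysis on two independent share vectors is taken from \cite{BGK}.

We will use the standard estimate \cite[Ch.~10, Lemma~7]{MS}
\begin{equation}\label{eq_binomial}
  \binom nw\Big(\frac wn\Big)^w\Big(1-\frac wn\Big)^{n-w}\ge\frac1{\sqrt{8w}}\qquad(1\le w<n).
\end{equation}

\section{Relations between minimal authorized sets and the MacWilliams transform}

For a real function $F$ on the subsets of $[n]$, its MacWilliams transform is
$$
  \widehat F(B)=\sum_{D\subseteq[n]}F(D)\,(q-1)^{|B\setminus D|}(-1)^{|B\cap D|}.
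$$
This map is the $n$th tensor power of the matrix $\left(\begin{smallmatrix}1&1\\ q-1&-1\end{smallmatrix}\right)$, whose square is $qI$. Hence the transform of $\widehat F$ is $q^nF$. Expanding the products shows that, for $S\subseteq[n]$ and $z\in\mathbb{C}$,
\begin{equation}\label{eq_mw}
  \sum_{B\subseteq S}\widehat F(B)z^{|B|}=\sum_{D\subseteq[n]}F(D)\big(1+(q-1)z\big)^{|S\setminus D|}(1-z)^{|S\cap D|}.
\end{equation}
For $z=1$ this reads
\begin{equation}\label{eq_mw1}
  \sum_{B\subseteq S}\widehat F(B)=q^{|S|}\sum_{D\,:\,D\cap S=\emptyset}F(D).
\end{equation}

The next definition contains everything that we need to know about a scheme.

\begin{definition}
A pair $(\lambda,\mu)$ of real functions on the subsets of $[n]$ is \emph{admissible} if $\mu$ is not identically zero and $|\lambda|\le\mu$, $\widehat\lambda\ge0$, $\widehat\mu\ge0$ hold pointwise. For such a pair we put
$$
  c(S)=\sum_{D\,:\,D\cap S=\emptyset}\mu(D),
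$$
and we call $A\subseteq[n]$ \emph{tight} if $\widehat\lambda(A)=q^{|A|}c(A)$.
\end{definition}

\begin{lemma}\label{lemma_c}
For an admissible pair and $T\subseteq S\subseteq[n]$ we have
$$0<c(S)\le c(T)\le q^{|S\setminus T|}c(S).$$
\end{lemma}
\begin{proof}
The function $c$ is nonincreasing because $\mu\ge0$. The function $q^{|S|}c(S)$ is nondecreasing by (\ref{eq_mw1}) and $\widehat\mu\ge0$. Positivity now follows from $c(\emptyset)>0$.
\end{proof}

\begin{lemma}\label{lemma_pairs}
For every perfect scheme there is an admissible pair for which all minimal authorized sets are tight. There is also an admissible pair for which the complements of all maximal unauthorized sets are tight.
\end{lemma}
\begin{proof}
Share two independent uniform bits $s,s'$ independently, and let $X,Y$ be the share vectors. Let $F_0(D)$ be the probability that $s=s'$ and $\supp(X-Y)=D$. Let $F_1(D)$ be the probability that $s\ne s'$ and $\supp(X-Y)=D$.

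Let $\zeta$ be a primitive complex $q$th root of unity. The sum of $\zeta^{ax}$ over $a\in\Z_q\setminus\{0\}$ is $q-1$ for $x=0$ and $-1$ otherwise. As in the proof of Delsarte's inequalities \cite{Delsarte}, this gives
\begin{equation}\label{eq_positive}
  \widehat{F_0}(B)\pm\widehat{F_1}(B)=\sum_{u\in\Z_q^n\,:\,\supp(u)=B}\Big|\E\big[(\pm1)^s\zeta^{u\cdot X}\big]\Big|^2\ge0.
\end{equation}
The definition of a scheme gives two more facts.
\begin{enumerate}
\item[(a)] If $S$ is unauthorized, then $\sum_{D\cap S=\emptyset}F_0(D)=\sum_{D\cap S=\emptyset}F_1(D)$, since the event that $X$ and $Y$ agree on $S$ is independent of $(s,s')$.
\item[(b)] If $S$ is authorized, then $F_1(D)=0$ whenever $D\cap S=\emptyset$.
\end{enumerate}

For the first claim take $(\lambda,\mu)=(F_0-F_1,F_0+F_1)$, which is admissible by (\ref{eq_positive}). Let $A$ be minimal authorized. By (a), (\ref{eq_mw1}) and $\widehat\lambda\ge0$, the function $\widehat\lambda$ vanishes on all proper subsets of $A$. Then (\ref{eq_mw1}) and (b) give $\widehat\lambda(A)=q^{|A|}c(A)$.

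For the second claim take $(\lambda,\mu)=(\widehat{F_1},\widehat{F_0})$. We have $|\lambda|\le\mu$ by (\ref{eq_positive}) and $\mu(\emptyset)=1/2$, and the transforms $q^nF_1$ and $q^nF_0$ are nonnegative. So the pair is admissible. Let $\overline A$ be maximal unauthorized. We apply (\ref{eq_mw1}) and (a) to $\overline A$, and then (b) to the sets $\overline A\cup\{i\}$ with $i\in A$, to get
$$
  q^{|A|}c(A)=q^n\sum_{D\subseteq A}F_0(D)=q^n\sum_{D\subseteq A}F_1(D)=q^nF_1(A)=\widehat\lambda(A).
$$
\end{proof}

So, for upper bounds it suffices to count tight sets. They satisfy an inequality of Kraft type.

\begin{proposition}\label{prop_kraft}
For every admissible pair and every $S\subseteq[n]$ we have
$$
  \sum_{A\subseteq S\,:\,A\text{ tight}}q^{|A|-|S|}\le1.
$$
\end{proposition}
\begin{proof}
By Lemma~\ref{lemma_c}, each tight $A\subseteq S$ satisfies $\widehat\lambda(A)\ge q^{|A|}c(S)$. By (\ref{eq_mw1}) and $\lambda\le\mu$, the nonnegative numbers $\widehat\lambda(B)$ with $B\subseteq S$ add up to at most $q^{|S|}c(S)$.
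\end{proof}

For a threshold scheme, taking $S$ one element larger than a tight set recovers both inequalities in (\ref{eq_threshold}).

Proposition~\ref{prop_kraft} allows all of the mass of $\widehat\lambda$ inside $S$ to lie on sets of one size. To improve on this we use the Fej\'er kernel, as in Esseen's concentration inequality \cite{Esseen}. Character sums were applied to the weights of binary linear codes in a similar spirit in \cite{LS}.

\begin{lemma}\label{lemma_fejer}
Let $w\ge1$ and $0<\delta\le1$. Put $\kappa=1/(8q)$ and
$$\tau_j=\min\big\{\delta,\sqrt{j/(\kappa w)}\big\}\qquad(j\ge1).$$
Let $\mathcal A$ be the family of tight sets of size $w$ of an admissible pair. Then every $S\subseteq[n]$ satisfies
$$
  q^{w-|S|}\sum_{A\in\mathcal A\,:\,A\subseteq S}c(A)\le\frac{3}{\delta\sqrt{\kappa w}}\Big(c(S)+\sum_{j\ge1}\tau_j^{\,j}\sum_{D\,:\,|D\cap S|=j}\mu(D)\Big).
$$
\end{lemma}
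\begin{proof}
We may assume $|S|\ge w$. Let $z=e^{\mathrm{i}\varphi}$ with $|\varphi|\le1$. Then $\varphi^2/2\le|1-z|^2\le\varphi^2$ and $|1+(q-1)z|^2=q^2-(q-1)|1-z|^2$. Since $(q-1)/q^2\ge1/(2q)$, we get
$$1\le|1+(q-1)z|\le qe^{-\kappa\varphi^2}.$$
Thus (\ref{eq_mw}) and $|\lambda|\le\mu$ imply
\begin{equation}\label{eq_character}
  \Big|\sum_{B\subseteq S}\widehat\lambda(B)z^{|B|}\Big|\le q^{|S|}e^{-\kappa w\varphi^2}\sum_D\mu(D)|\varphi|^{|D\cap S|}.
\end{equation}
The function
$$
  \Phi(x)=\frac1\delta\int_{-\delta}^{\delta}\Big(1-\frac{|\varphi|}\delta\Big)e^{\mathrm{i}\varphi x}\,d\varphi=\Big(\frac{\sin(\delta x/2)}{\delta x/2}\Big)^2
$$
is nonnegative, and $\Phi(0)=1$. Using tightness, $\widehat\lambda\ge0$ and (\ref{eq_character}), we obtain
\begin{align*}
  q^w\sum_{A\in\mathcal A\,:\,A\subseteq S}c(A)&\le\sum_{B\subseteq S}\widehat\lambda(B)\,\Phi(|B|-w)\\
  &\le\frac{q^{|S|}}\delta\sum_D\mu(D)\int_{-\delta}^\delta|\varphi|^{|D\cap S|}e^{-\kappa w\varphi^2}\,d\varphi .
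\end{align*}
For $j\ge1$, the function $|\varphi|^je^{-\kappa w\varphi^2/2}$ has its maximum at $\varphi^2=j/(\kappa w)$, so it is at most $\tau_j^{\,j}$ on $[-\delta,\delta]$. The integral of the remaining factor $e^{-\kappa w\varphi^2/2}$ is at most $\sqrt{2\pi/(\kappa w)}\le3/\sqrt{\kappa w}$. The same bound applies to the integral for $j=0$, and the sets with $D\cap S=\emptyset$ have total mass $c(S)$.
\end{proof}

\section{Bounds for the maximum number of minimal authorized sets}

We start with a construction. Write $q=q_1\cdots q_\ell$ as a product of powers of distinct primes, and let $R=\F_{q_1}\times\dots\times\F_{q_\ell}$, a ring with $q$ elements. For $\ell=1$ the first scheme below is Massey's. Combining linear schemes over different fields is a known device, see \cite{BI}.

\begin{lemma}\label{lemma_construction}
For $1\le\nu\le\ell$ let $U_\nu$ be a coset of a linear code $C_\nu\subseteq\F_{q_\nu}^n$ with $\mathbf0\notin U_\nu$. Regard $U=U_1\times\dots\times U_\ell$ as a subset of $R^n$, and let $\Gamma$ be the family of all sets that contain the support of a word of $U$. Then there is a perfect scheme over $R$ whose authorized sets are the members of $\Gamma$. There is also one whose unauthorized sets are the complements of the members of $\Gamma$.
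\end{lemma}
\begin{proof}
Note that $A\in\Gamma$ iff, for every $\nu$, the set $A$ contains the support of a word of $U_\nu$. If this fails for some $\nu$, then $U_\nu$ is disjoint from the sum of $C_\nu$ and the space of words supported in $A$. Hence there is a vector $y\in\F_{q_\nu}^n$ that vanishes on $A$ and satisfies $y\cdot u=1$ for all $u\in U_\nu$. In particular, such a vector exists for $A=\emptyset$ and every $\nu$.

In the first scheme, the dealer chooses bits $b_1,\dots,b_\ell$ uniformly subject to $b_1+\dots+b_\ell\equiv s\pmod 2$. Then, independently for each $\nu$, the dealer chooses $x_\nu\in\F_{q_\nu}^n$ uniformly subject to $x_\nu\cdot u=b_\nu$ for all $u\in U_\nu$. The share vector is $(x_1,\dots,x_\ell)\in R^n$. A member of $\Gamma$ can compute every $b_\nu$, and hence $s$. If $A\notin\Gamma$, choose $\nu$ and $y$ as above. Translation by $y$ shows that the distribution of $x_\nu$ on $A$ does not depend on $b_\nu$. The other bits are jointly independent of $s$, so $A$ is unauthorized.

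In the second scheme, $P_0$ is uniform on the group $C_1\times\dots\times C_\ell$ and $P_1$ is uniform on its coset $U$. Their marginals on $B$ are equal if some word of $U$ vanishes on $B$, i.e., if $\overline B\in\Gamma$. Otherwise the marginals have disjoint supports.
\end{proof}

\begin{proposition}\label{prop_random}
Let $\eta_q=\prod_{\nu=1}^\ell\prod_{i\ge1}(1-q_\nu^{-i})>0$. For $1\le w\le n$, both $m_q(n,w)$ and $m_q^*(n,w)$ are at least $\eta_q\binom nw\gamma^w$.
\end{proposition}
\begin{proof}
Choose independent uniformly random matrices $H_\nu\in\F_{q_\nu}^{w\times n}$, and let $U_\nu=\{u:H_\nu u=e_1\}$, where $e_1$ is the first unit vector. Fix a set $A$ of size $w$. With probability at least $\eta_q$, the columns indexed by $A$ form an invertible matrix in every $H_\nu$.

Condition on this event. Then exactly one word $u\in U$ is supported in $A$, and its $\ell$ components are independent and uniform among the nonzero vectors supported in $A$. A uniform word of $R^A$ has full support with probability $\gamma^w$. Replacing each of its $\ell$ components that is the zero vector by a random nonzero vector produces the distribution of $u$ and can only enlarge the support. So $\supp(u)=A$ with probability at least $\gamma^w$, and in that case $A$ is a minimal member of $\Gamma$.

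Hence some choice of the matrices gives at least $\eta_q\binom nw\gamma^w>0$ such sets. For this choice all $U_\nu$ are nonempty, and Lemma~\ref{lemma_construction} applies.
\end{proof}

For the upper bounds, let $S$ be a random subset of $[n]$ that contains each element independently with probability $\theta$. For fixed $A$ we have
\begin{equation}\label{eq_average}
  \E\big[\mathbf 1_{A\subseteq S}\,q^{|A|-|S|}\big]=\theta^{|A|}(1-\gamma\theta)^{n-|A|}.
\end{equation}

\begin{theorem}\label{thm_total}
For all integers $q\ge2$ and $n\ge2$ we have
$$
  \frac{\eta_q}{4\sqrt n}\Big(2-\frac1q\Big)^n\le m_q(n)\le\Big(2-\frac1q\Big)^n .
$$
Moreover, for $1\le w\le\gamma n$ we have
$$
  \eta_q\binom nw\gamma^w\le m_q(n,w)\le\sqrt{8w}\,\binom nw\gamma^w .
$$
The same bounds hold for $m_q^*(n)$ and $m_q^*(n,w)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop_kraft}, the sum of (\ref{eq_average}) over all tight sets is at most $1$. For $\theta=1/(1+\gamma)$ every term equals $(2-1/q)^{-n}$. With Lemma~\ref{lemma_pairs} this gives the first upper bound. The second follows from the choice $\theta=w/(\gamma n)$ and (\ref{eq_binomial}).

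The second lower bound is Proposition~\ref{prop_random}. For the first, note that the numbers $\binom nw\gamma^w(1+\gamma)^{-n}$ form a binomial distribution with variance at most $n/4$. By Chebyshev's inequality, at most $3\sqrt n$ values of $w$ together carry mass at least $3/4$, so the largest of these numbers is at least $1/(4\sqrt n)$. Since $\gamma n\ge1$, it is attained at some $w\ge1$, and we apply Proposition~\ref{prop_random} to this $w$.
\end{proof}

If $q$ is not a prime power, then a vector space with at most $q$ elements has at most $q-1$ elements. So a scheme that is linear over a field, with share spaces of size at most $q$, has at most $(2-\frac1{q-1})^n$ minimal authorized sets. This is exponentially less than $m_q(n)$.

We now remove the factor $\sqrt{8w}$. Fix $0<\eps<1$, and choose $\delta\in(0,1]$, depending only on $q$ and $\eps$, such that
\begin{equation}\label{eq_delta}
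  \frac{48q^2}{\tau}\exp\Big(-\frac{\eps}{12q^2\tau}\Big)\le\frac13\qquad\text{for all }0<\tau\le\delta .
\end{equation}
Fix an admissible pair and a size $1\le w\le(1-\eps)\gamma n$. Let $\kappa$ and $\tau_j$ be as in Lemma~\ref{lemma_fejer}, and put
$$
  \theta=\frac w{\gamma n}\le1-\eps,\qquad a_j=\frac{\eps j}{6q\theta\tau_j}.
$$
We split the double sum in Lemma~\ref{lemma_fejer} according to the size of the whole set $D$, including its part outside $S$:
$$
  \alpha(S)=\sum_{j\ge1}\tau_j^{\,j}\sum_{\substack{|D\cap S|=j\\ |D|\le a_j}}\mu(D),\qquad
  \beta(S)=\sum_{j\ge1}\tau_j^{\,j}\sum_{\substack{|D\cap S|=j\\ |D|>a_j}}\mu(D).
$$
The two parts are estimated under different distributions of $S$. A small set $D$ can meet $S$ in only few ways, whereas a large set $D$ is unlikely to meet $S$ in only few elements.

\begin{lemma}\label{lemma_small}
If $S$ contains each element independently with probability $\theta$, then $\E[\alpha(S)/c(S)]\le1$.
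\end{lemma}
\begin{proof}
Let $p(T)=\theta^{|T|}(1-\theta)^{n-|T|}$ and fix $j\ge1$. A pair $(S,D)$ with $|D\cap S|=j$ and $|D|\le a_j$ is determined by the set $T=S\setminus D$, the set $D$, which is disjoint from $T$, and the $j$-subset $S\cap D$ of $D$. Given $T$ and $D$, there are $\binom{|D|}j\le(3a_j/j)^j$ choices for this subset. Moreover, $p(S)\le(\theta/\eps)^jp(T)$, and $c(S)\ge q^{-j}c(T)$ by Lemma~\ref{lemma_c}. So the contribution of $j$ to the expectation is at most
$$
  \Big(\frac{3q\theta\tau_ja_j}{\eps j}\Big)^j\sum_{T}\frac{p(T)}{c(T)}\sum_{D\,:\,D\cap T=\emptyset}\mu(D)=2^{-j}\sum_Tp(T)=2^{-j}.
$$
Summing over $j\ge1$ finishes the proof.
\end{proof}

For a set $A$ of size $w$, let $S_A$ be the random set that contains $A$ and contains every other element independently with probability
$$r=\frac{\theta/q}{1-\gamma\theta}.$$
Since $1-\gamma\theta=1-\theta+\theta/q$, we have $\theta/q\le r\le1$.

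\begin{lemma}\label{lemma_large}
Every set $A$ of size $w$ satisfies $\E[\beta(S_A)]\le c(A)/2$.
\end{lemma}
\begin{proof}
Fix $j\ge1$ and a set $D$ with $|D|>a_j$. The elements of $D$ lie in $S_A$ independently, each with probability at least $\theta/q$. Therefore
\begin{equation}\label{eq_miss}
  \Prob\big(|D\cap S_A|=j\big)\le2^j\,\E\big[2^{-|D\cap S_A|}\big]\le2^j\Big(1-\frac\theta{2q}\Big)^{a_j}\le2^j\exp\Big(-\frac{\eps j}{12q^2\tau_j}\Big).
\end{equation}
This probability is zero unless $|D\cap A|\le j$. In that case $D$ is disjoint from $A\setminus J$ for some $J\subseteq A$ of size $h=\min\{j,w\}$. By Lemma~\ref{lemma_c} we have $c(A\setminus J)\le q^hc(A)$. Using $\kappa\tau_j^2\le\min\{1,j/w\}$, we get
\begin{align*}
  \sum_{D\,:\,|D\cap A|\le j}\mu(D)\le\binom whq^hc(A)&\le\big(3q\max\{1,w/j\}\big)^jc(A)\\
  &\le\Big(\frac{24q^2}{\tau_j^2}\Big)^jc(A).
\end{align*}
Together with (\ref{eq_miss}) and (\ref{eq_delta}), this yields
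$$
  \E[\beta(S_A)]\le c(A)\sum_{j\ge1}\left(\frac{48q^2}{\tau_j}\exp\Big(-\frac{\eps}{12q^2\tau_j}\Big)\right)^j\le c(A)\sum_{j\ge1}3^{-j}=\frac{c(A)}2 .
$$
\end{proof}

\begin{theorem}\label{thm_main}
For every integer $q\ge2$ and every $0<\eps<1$ there is a constant $K(q,\eps)$ such that
$$
  \eta_q\binom nw\Big(1-\frac1q\Big)^w\le m_q(n,w)\le K(q,\eps)\binom nw\Big(1-\frac1q\Big)^w
$$
for all $n$ and all $1\le w\le(1-\eps)(1-1/q)n$. The same bounds hold for $m_q^*(n,w)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop_random} and Lemma~\ref{lemma_pairs}, it remains to bound the family $\mathcal A$ of tight sets of size $w$. For $S\subseteq[n]$, let $N(S)$ be the number of $A\in\mathcal A$ with $A\subseteq S$ and $c(A)\ge\beta(S)$. Each of these sets satisfies $c(A)\ge\max\{c(S),\beta(S)\}$. Dividing the inequality of Lemma~\ref{lemma_fejer} by this maximum gives
$$
  q^{w-|S|}N(S)\le\frac3{\delta\sqrt{\kappa w}}\Big(2+\frac{\alpha(S)}{c(S)}\Big).
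$$
Now let $S$ contain each element independently with probability $\theta$. By Lemma~\ref{lemma_small},
\begin{equation}\label{eq_upper}
  \E\big[q^{w-|S|}N(S)\big]\le\frac9{\delta\sqrt{\kappa w}}.
\end{equation}

On the other hand, weighting the distribution of $S$ by $\mathbf 1_{A\subseteq S}\,q^{w-|S|}$ and dividing by the total weight (\ref{eq_average}) gives exactly the distribution of $S_A$. By Lemma~\ref{lemma_large} and Markov's inequality, $\beta(S_A)\le c(A)$ holds with probability at least $1/2$. Hence
\begin{align*}
  \E\big[q^{w-|S|}N(S)\big]&=\theta^w(1-\gamma\theta)^{n-w}\sum_{A\in\mathcal A}\Prob\big(\beta(S_A)\le c(A)\big)\\
  &\ge\frac{|\mathcal A|}{2\gamma^w}\Big(\frac wn\Big)^w\Big(1-\frac wn\Big)^{n-w}\ge\frac{|\mathcal A|}{2\sqrt{8w}\,\binom nw\gamma^w},
\end{align*}
where the last step is (\ref{eq_binomial}). Comparing with (\ref{eq_upper}) proves the claim with $K(q,\eps)=144\sqrt q/\delta$.
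\end{proof}

We remark that the upper bounds do not need the scheme to be perfect. The proof of Lemma~\ref{lemma_pairs} applies, in any scheme, to the authorized sets all of whose proper subsets are unauthorized, and to the unauthorized sets all of whose proper supersets are authorized.

Theorem~\ref{thm_main} can be translated back into the setting of \cite{CK}, again without linearity. A code $C\subseteq\Z_q^n$ is \emph{almost affine} if the size of its projection onto every set of coordinates is a power of $q$. In such a code, all words of a given projection have the same number of preimages \cite{SA}. A \emph{minimal support} is an inclusion-minimal set of the form $\supp(x-y)$ with distinct $x,y\in C$. For a linear code, the minimal supports correspond to the minimal codewords up to scalars.

\begin{corollary}
An almost affine code of length $n\ge4(t+1)$ with $q^{n-t}$ words has at most $3K(q,1/2)\binom n{t+1}\gamma^t$ minimal supports.
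\end{corollary}
\begin{proof}
Fix a coordinate $j$ that is not constant on $C$. For a uniform codeword, this coordinate is uniform, and every set of other coordinates either determines it or is independent of it. Conditioning on the values $0$ and $1$ of coordinate $j$ therefore gives a perfect scheme with $n-1$ parties.

Let $D$ be a minimal support containing $j$. Then $\overline D$ does not determine coordinate $j$, while $\overline D\cup\{i\}$ determines the whole codeword for every $i\in D$. So $|D|\le t+1$, and $\overline D$ is a maximal unauthorized set of this scheme. For $1\le w\le t$ we have $w\le\frac12\gamma(n-1)$. Thus the number of minimal supports of size $w+1$ is at most
$$\frac n{w+1}\,m_q^*(n-1,w)\le K(q,1/2)\binom n{w+1}\gamma^w.$$
The last bound is trivial for $w=0$. For $0\le w\le t$ these bounds grow by a factor of at least $3/2$ at each step, so their sum is at most three times the last one.
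\end{proof}

For prime powers $q$, this matches the random coding bound of \cite{AB} up to a factor depending only on $q$.

\section{Exact values for large sets}

For $w\ge\gamma n$, the bound of Proposition~\ref{prop_kraft} is attained. For $q=2$ the construction below is the projective base construction of \cite{CK} with all multiplicities at most two.

\begin{theorem}\label{thm_exact}
For every integer $q\ge2$ and all $(1-1/q)n\le w\le n$ we have
$$m_q(n,w)=m^*_q(n,w)=q^{n-w}.$$
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lemma_pairs} and Proposition~\ref{prop_kraft} with $S=[n]$.

For the lower bound put $d=n-w$, so that $qd\le n$. Label $qd$ of the coordinates by the pairs $(h,\rho)\in[d]\times R$. For $y\in R^d$, let $u(y)\in R^n$ have the entry $\rho-y_h$ in coordinate $(h,\rho)$ and the entry $1$ in all unlabeled coordinates. The set $U=\{u(y):y\in R^d\}$ is a product of cosets $U_\nu$. No $U_\nu$ contains the zero vector, since every $u(y)$ has an entry equal to $1$. The zeros of $u(y)$ are exactly the $d$ coordinates $(h,y_h)$. So the words of $U$ have $q^d$ different supports, all of size $w$, and these are the minimal members of $\Gamma$. Now apply Lemma~\ref{lemma_construction}.
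\end{proof}

The case $n=q$, $w=n-1$ gives an $(n-1)$-out-of-$n$ scheme for one bit over an alphabet of size $n$. So the second inequality in (\ref{eq_threshold}) is sharp for $w=n-1$ and every $n\ge3$. For prime powers $n$ this was shown in \cite{BGK}.

For $w=\gamma n$, the value $q^{n-w}$ exceeds $\binom nw\gamma^w$ by a factor of order $\sqrt n$. Thus Theorem~\ref{thm_main} does not extend to $\eps=0$. We have not determined the order of $m_q(n,w)$ when $w<\gamma n$ and $w/n\to\gamma$, nor the order of the total $m_q(n)$. In both cases the factor $\mathcal{O}(\sqrt n)$ in Theorem~\ref{thm_total} remains.

\end{document}
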